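# A short proof of the recovery condition for selective ℓ₁ minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Le, Lauer and Bloch showed that selective ℓ₁ minimization recovers vectors with $k+h$ nonzero entries when the matrix has the null space property of order $k$ and a small enough mutual coherence. This note gives a short, self-contained proof of their theorem. The hypotheses force every nonzero kernel vector to have less than half of its ℓ₁-norm on any $k+h$ coordinates. Hence the first iterate is already exact, and so are all the later ones. The argument needs only a weaker condition, whose threshold is sharp. An example shows that the column normalization used in the original proof cannot simply be dropped.**

***Index Terms*—Sparse recovery, reweighted ℓ₁ minimization, null space property, mutual coherence.**

## I. Introduction

This note deals with selective ℓ₁ minimization (Sℓ₁M), a method introduced by Le, Lauer and Bloch [1] to find sparse solutions of underdetermined linear systems and to identify switched systems. Given $A\in\mathbb R^{m\times n}$ and a nonzero $b\in\mathbb R^m$, the method solves a sequence of problems

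$$\min_{x\in\mathbb R^n}\|Wx\|_1,\qquad\text{s.t.}\quad Ax=b, \tag{1}$$

where $W$ is diagonal with entries in $\{0,1\}$. After each problem, the largest entry that is still penalized is removed from the cost. The main result of [1], its Theorem 3, gives a condition under which this sequence reaches the sparsest solution.

**Related work.** The proof in [1] bounds the error of each iterate in terms of the errors of all earlier ones, and refers to [2, Ch. 4] for some steps. We know of no other proof, and our comparisons are with the version in [1].

The tools used below are classical. The criterion that kernel vectors have less than half of their ℓ₁-norm on the support, and its verification through the coherence, go back to [3], [4], [5]. Juditsky and Nemirovski [6] study this fraction of the norm systematically, and both [6] and [7] bound it by adding up bounds for smaller index sets. Zero weights on an estimated support are studied in [8], [9]. Bandeira, Scheinberg and Vicente [10, Thms. 3.1 and 4.1] show that the null space property still ensures recovery when part of the support is left unpenalized. The coherence bound and the weighted form of the criterion also appear in [1], as Lemmas 5 and 1. Everything we need is proved here.

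**Contribution.** The new point is that the hypothesis of [1], once rearranged, implies the classical criterion at the full order $k+h$. In Sect. II, this replaces the whole error analysis and gives (i) a proof of a few lines, (ii) a weaker sufficient condition, and (iii) exact recovery from the first iteration onward. The examples of Sect. III show the limits of the statement and are not needed for the proof.

## II. Sparse recovery

For an index set $T$, let $\delta_T$ be the restriction of a vector $\delta$ to $T$, and let $T^c$ be the complement of $T$. Two properties of $A$ are involved.

**Definition 1** (as in [1]). *The matrix $A$ has the null space property (NSP) of order $k$ with constant $\gamma\in(0,1)$ if $\|\delta_T\|_1\le\gamma\|\delta_{T^c}\|_1$ whenever $A\delta=0$ and $|T|\le k$.*

The second property is the coherence of the columns $A_1,\dots,A_n$, which are assumed to be nonzero. Let

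$$\mu=\max_{i\ne j}\frac{|A_i^\top A_j|}{\|A_i\|_2\|A_j\|_2},\qquad \bar\mu=\max_{i\ne j}\frac{|A_i^\top A_j|}{\|A_i\|_2^2}.$$

Here $\mu$ is the mutual coherence used in [1], and $\bar\mu$ is the variant used in [6]. They are equal when the columns have unit norm.

### A. The selective scheme

Algorithm 1 recalls the method, with $W_l=\operatorname{diag}(w_1^{(l)},\dots,w_n^{(l)})$.

**Algorithm 1** (Sℓ₁M [1]). Start from $W_1=I_n$. For $l=1,2,\dots$:

1. Let $x^{(l)}$ be any minimizer of (1) with $W=W_l$.
2. Let $q^{(l)}$ be the smallest index $i$ that maximizes $w_i^{(l)}|x_i^{(l)}|$.
3. Form $W_{l+1}$ from $W_l$ by setting the weight of $q^{(l)}$ to zero.
4. If $W_{l+1}x^{(l)}=0$, stop and return $x^{(l)}$.

In [1], the algorithm also stops if $W_lx^{(l)}=0$. This implies $W_{l+1}x^{(l)}=0$, so the two stopping rules agree.

### B. Recovery guarantee

*1) The original condition:* The theorem to be proved is the following.

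**Theorem 1** (Theorem 3 in [1]). *Let $A$ have unit-norm columns and the NSP of order $k$ with constant $\gamma\in(0,\frac12)$. Let $h\in[1,k]$ be an integer such that*

$$\gamma<\frac{1-(4h-1)\mu}{1+(4h+1)\mu}. \tag{2}$$

*If $Ax_0=b$ and $\|x_0\|_0\le k+h$, then Algorithm 1 converges to $x_0$ within $h+1$ iterations.*

Two conventions are taken from the proof in [1].

- The unit-norm assumption is not repeated in the statement in [1], but that proof uses it through its Proposition 1 and Lemma 5. The statement is false for arbitrary column norms (Sect. III-B).
- Convergence within $h+1$ iterations means that the iterates have reached $x_0$ by iteration $h+1$. The stopping test may be met later (Sect. III-A).

*2) A stronger statement:* The next theorem allows any column norms and gives the exact stopping time. Its proof uses only the two-line Lemma 1 of the Appendix.

**Theorem 2.** *Let $A$ have the NSP of order $k$ with constant $\gamma$, and let $h\ge0$ be an integer such that*

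$$\rho:=\frac{\gamma}{1+\gamma}+\frac{h\bar\mu}{1+\bar\mu}<\frac12. \tag{3}$$

*If $Ax_0=b$ and $\|x_0\|_0\le k+h$, then every iterate of Algorithm 1 equals $x_0$, and the algorithm stops at iteration $\|x_0\|_0$.*

*Proof:* Let $S$ be the support of $x_0$, and let $\delta\ne0$ satisfy $A\delta=0$. Split $S$ into a set $T$ with $|T|\le k$ and at most $h$ other indexes. The NSP reads $\|\delta_T\|_1\le\gamma(\|\delta\|_1-\|\delta_T\|_1)$, that is, $\|\delta_T\|_1\le\frac{\gamma}{1+\gamma}\|\delta\|_1$. By Lemma 1, each of the other indexes contributes at most $\frac{\bar\mu}{1+\bar\mu}\|\delta\|_1$. Hence

$$\|\delta_S\|_1\le\rho\|\delta\|_1<\tfrac12\|\delta\|_1. \tag{4}$$

Suppose that all the zero weights of $W$ lie in $S$. By the triangle inequality and (4),

$$\begin{aligned}\|W(x_0+\delta)\|_1-\|Wx_0\|_1&=\|\delta_{S^c}\|_1+\sum_{i\in S}w_i\big(|x_{0i}+\delta_i|-|x_{0i}|\big)\\&\ge\|\delta_{S^c}\|_1-\|\delta_S\|_1>0.\end{aligned}$$

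So $x_0$ is the only minimizer of (1) for every such $W$.

The algorithm starts with no zero weights, and $S\neq\emptyset$ since $b\ne0$. Whenever the zero weights of $W_l$ form a proper subset of $S$, we have $x^{(l)}=x_0$, so $q^{(l)}$ is an index of $S$ whose weight is still 1. Thus each iteration produces $x_0$ and sets one more weight in $S$ to zero. The test $W_{l+1}x_0=0$ is first met when $S$ is exhausted, at $l=|S|$. ■

*Proof of Theorem 1:* Clearing the denominator in (2) gives $4h\mu(1+\gamma)<(1-\gamma)(1+\mu)$. Divide by $2(1+\gamma)(1+\mu)$ and use $\frac{1-\gamma}{2(1+\gamma)}=\frac12-\frac{\gamma}{1+\gamma}$. This shows that (2) is equivalent to

$$\frac{\gamma}{1+\gamma}+\frac{2h\mu}{1+\mu}<\frac12. \tag{5}$$

Since $\bar\mu=\mu$, (5) implies (3). By Theorem 2, the iterates equal $x_0$ from the first iteration onward, and $x_0$ is returned. ■

*3) Comparison with the original argument:* The proof in [1] treats $x_0$ as an approximately $k$-sparse vector. It starts from a stability theorem for ℓ₁ minimization and derives a recursive bound on $\|x_0-x^{(l)}\|_1$ involving best $k$-term approximation errors. It then controls this recursion by induction, deduces from a separate proposition that the first $h$ selected indexes are correct, and treats iteration $h+1$ by another argument. Inequality (4) makes these steps unnecessary, because all the errors in question are zero.

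Several hypotheses are also relaxed. The restrictions $\gamma<\frac12$ and $h\le k$ are not used, and (3) does without the factor 2 in (5). The uniqueness of the sparsest solution, which is assumed in [1], now follows: any solution with at most $k+h$ nonzero entries is the only minimizer of (1) for $W=I_n$.

## III. Examples

Let $u_1,\dots,u_n\in\mathbb R^{n-1}$ be the vertices of a regular simplex inscribed in the unit sphere. They satisfy $u_i^\top u_j=-1/(n-1)$ for $i\ne j$, and $\sum_iu_i=0$ is their only linear relation up to scaling. For $v\in\mathbb R^n$ with positive entries, the matrix $A=[u_1/v_1,\dots,u_n/v_n]$ therefore has full row rank, with

$$\operatorname{Ker}(A)=\operatorname{span}(v),\qquad\mu=\frac1{n-1}.$$

### A. Threshold and stopping time

Take $v=(1,\dots,1)^\top$ and $k<n/2$. The columns have unit norm, and the NSP of order $k$ holds with $\gamma=k/(n-k)$. Thus $\rho=(k+h)/n$.

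For $n=2(k+h)$ with $k,h\ge1$, we get $\rho=\frac12$. Let $x_0$ have $k+h$ entries equal to 1 and the others equal to 0. Then $x_0$ and $x_0-v$ solve the same system and both have $k+h$ nonzero entries, so no algorithm recovers both. The strict inequality in (3) therefore cannot be relaxed.

For $n=9$, $k=2$ and $h=1$, we have $\gamma=2/7$, and the left-hand side of (5) is $4/9$. The hypotheses of Theorem 1 hold for any $x_0$ with three nonzero entries. By Theorem 2, the algorithm stops at iteration $3>h+1$. So the count $h+1$ in Theorem 1 cannot be read as a bound on the stopping time.

### B. Unnormalized columns

Take $n=11$, $k=h=1$, $b=Ax_0$ and

$$v=(6,6,1,\dots,1)^\top,\qquad x_0=(6,6,0,\dots,0)^\top.$$

The NSP of order 1 holds with $\gamma=6/15<\frac12$. Since $\mu=1/10$, the right-hand side of (2) is $7/15$. All the hypotheses of Theorem 1 thus hold, except for the normalization. The solutions of $Ax=b$ are the vectors $x_0-tv$ with $t\in\mathbb R$, and $x_0$ is the unique sparsest one.

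Suppose that the first two weights equal 1, together with $r$ of the last nine. The cost in (1) is then $12|1-t|+r|t|$, whose only minimizer is $t=1$ because $r<12$. The iterate is $x_0-v=(0,0,-1,\dots,-1)^\top$, and for $r\ge1$ the selected index is among the last nine. Algorithm 1 therefore produces $x_0-v$ nine times and returns it, without ever reaching $x_0$.

Some restriction on the column norms is thus necessary in Theorem 1. It is enough that they lie within a factor 2 of one another. In that case $\bar\mu\le2\mu$, so $\frac{\bar\mu}{1+\bar\mu}\le\frac{2\mu}{1+\mu}$ and (5) still implies (3).

## IV. Conclusions

The recovery theorem of [1] follows from adding the null space bound on $k$ coordinates to the coherence bound on $h$ more. This gives a stronger conclusion under a weaker condition. It also shows that plain ℓ₁ minimization already solves every instance covered by the theorem. The gains over plain ℓ₁ minimization seen in the experiments of [1] therefore occur outside its scope, and explaining them requires a different condition.

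## Appendix

The following bound is classical [4], [5] and is Lemma 5 in [1] for unit-norm columns.

**Lemma 1.** *If $A\delta=0$, then $|\delta_i|\le\frac{\bar\mu}{1+\bar\mu}\|\delta\|_1$ for every $i$.*

*Proof:* From $A_i^\top A\delta=0$ we get $\|A_i\|_2^2\,\delta_i=-\sum_{j\ne i}(A_i^\top A_j)\delta_j$. Hence $|\delta_i|\le\bar\mu(\|\delta\|_1-|\delta_i|)$, which is the claim. ■

## References

[1] V. L. Le, F. Lauer, and G. Bloch, "Selective ℓ₁ minimization for sparse recovery," *IEEE Transactions on Automatic Control*, vol. 59, 2014, HAL hal-00904836.

[2] V. L. Le, "Hybrid dynamical system identification: geometry, sparsity and nonlinearities," Ph.D. dissertation, Université de Lorraine, 2013.

[3] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Transactions on Information Theory*, vol. 47, no. 7, pp. 2845–2862, 2001.

[4] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via ℓ₁ minimization," *Proceedings of the National Academy of Sciences*, vol. 100, no. 5, pp. 2197–2202, 2003.

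[5] R. Gribonval and M. Nielsen, "Sparse representations in unions of bases," *IEEE Transactions on Information Theory*, vol. 49, no. 12, pp. 3320–3325, 2003.

[6] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via ℓ₁ minimization," *Mathematical Programming*, vol. 127, pp. 57–88, 2011, arXiv:0809.2650.

[7] M. Cho and W. Xu, "Precisely verifying the null space conditions in compressed sensing: a sandwiching algorithm," arXiv:1306.2665, 2013.

[8] N. Vaswani and W. Lu, "Modified-CS: modifying compressive sensing for problems with partially known support," *IEEE Transactions on Signal Processing*, vol. 58, pp. 4595–4607, 2010.

[9] Y. Wang and W. Yin, "Sparse signal reconstruction via iterative support detection," *SIAM Journal on Imaging Sciences*, vol. 3, no. 3, pp. 462–491, 2010, arXiv:0909.4359.

[10] A. S. Bandeira, K. Scheinberg, and L. N. Vicente, "On partial sparse recovery," arXiv:1304.2809, 2013.
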